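\documentclass[conference]{IEEEtran}
\usepackage{mathtools, amsthm, amssymb}
\usepackage[noadjust]{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Nc}{N_{\mathrm{c}}}
\newcommand{\Nu}{N_{\mathrm{u}}}
\newcommand{\tc}{t_{\mathrm{c}}}
\newcommand{\tu}{t_{\mathrm{u}}}
\newcommand{\scom}{s_{\mathrm{c}}}
\newcommand{\suni}{s_{\mathrm{u}}}

\title{A Short Converse for Coded Caching With Heterogeneous User Profiles
Under Uncoded Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the coded caching model of Wang and Peleato, in which users form
groups of equal size and request either a common file or a file unique to
their group. Assuming uncoded placement, and enough files of each kind for all
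requests to be distinct, Brunero and Elia determined the optimal worst-case
load within a factor of $2$. We give a short, self-contained proof of their
result under the same assumptions. The main step merges one user from each
group into a single user, and one unique file from each group into a single
file. This removes the groups from the problem. The converse then follows from
two applications of the bound for homogeneous users, which we prove in two
paragraphs.
\end{abstract}

\section{Introduction}

Caches at the receivers of a broadcast network let one coded transmission
serve several different requests. Maddah-Ali and Niesen (MAN)~\cite{MAN}
showed how to exploit this in the \emph{homogeneous} setting, where any user
may request any file. When caches hold uncoded bits and there are at least as
many files as users, their scheme has the optimal worst-case load. This was
proved by Wan, Tuninetti and Piantanida~\cite{WTP}, and Yu, Maddah-Ali and
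Avestimehr~\cite{YMA} then settled the problem for any number of files.
Krishnan, Natarajan and Lalitha~\cite{KNL} later rederived the converse from a
general inequality for data exchange.

\subsection{Coded Caching With Heterogeneous User Profiles}

To model differing interests, Wang and Peleato~\cite{WP} divided the users
into groups, each with its own \emph{unique} files in addition to a shared set
of \emph{common} files. They proposed three schemes, which the work
in~\cite{ZWAP} compared with a cut-set bound over restricted ranges of the
cache size.

Brunero and Elia~\cite{BE} showed that one of these schemes is within a factor
of $2$ of optimal under uncoded placement, for every cache size. Their
converse starts from the genie-aided inequality of~\cite{YMA} and counts how
often each subfile occurs over demands and permutations of the users. The
count is done once for common files and once for unique files. The second
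count is the more delicate, because a unique subfile may be cached both inside
and outside its own group. It leads to a doubly indexed family of variables,
which is then relaxed to a singly indexed one.

\subsection{Main Contribution}

We prove the results of~\cite{BE}, under the same assumptions, without either
count. The observation is that the unique files need no converse of their own.
After merging users and files across groups, any scheme for them becomes a
scheme for a single homogeneous system. This reduction takes one paragraph and
gives exactly the term obtained in~\cite{BE}.

So that no work is hidden in a citation, we also prove the homogeneous bound,
by computing the probability of one event for one bit. The complete converse
consists of Lemma~\ref{lem:hom} and Section~\ref{sec:converse}. It uses no
subfile partition, entropy inequality or binomial identity.

The closest precedent for the reduction is due to Sahraei and
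Gastpar~\cite{SG}, who concatenate files from several libraries when every
user requests a file from each library. Here the libraries serve disjoint
groups, so the users have to be merged as well. The cut-set bound
in~\cite{ZWAP} also takes equally many users from every group, but pools all
their caches in one cut. We have not found the present reduction in the
literature on this model. The homogeneous bound and the ideas in its proof are
known, and are credited in Section~\ref{sec:hom}.

\subsection{Paper Outline}

Section~\ref{sec:model} gives the model, the achievable scheme and the
homogeneous bound. Section~\ref{sec:results} states the two theorems, which
are proved in Sections~\ref{sec:converse} and~\ref{sec:order}.
Section~\ref{sec:conclusion} contains closing comments.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. For a positive integer $J$, let
\begin{equation}\label{eq:f}
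  f_J(t)\coloneqq\frac{J-t}{t+1}=\frac{J+1}{t+1}-1,\qquad 0\le t\le J.
\end{equation}
This function is convex and decreasing. For real $n,k\ge0$, we define
$\binom{n}{k}$ through the Gamma function if $k<n+1$, and as $0$ otherwise.
Binomial coefficients are then nonnegative, and
$f_J(t)=\binom{J}{t+1}/\binom{J}{t}$. They serve only to match the formulas
of~\cite{WP,BE}.

\section{System Model and Related Results}\label{sec:model}

A server broadcasts without errors to $K=GL$ users, who form $G$ groups of $L$
users. We write $(g,j)$ for user $j\in[L]$ of group $g\in[G]$. The library
consists of $\Nc$ common files and, for each group $g$, of $\Nu$ unique files
$W^g_1,\dots,W^g_{\Nu}$. Each file is an arbitrary string of $B$ bits, and
each cache holds at most $MB$ bits. As in~\cite{BE}, we assume
\begin{equation}\label{eq:assume}
  \Nc\ge K,\qquad \Nu\ge L,\qquad 0\le M\le \Nc+\Nu .
\end{equation}

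\begin{definition}[Uncoded Placement]
A placement is \emph{uncoded} if each user stores the library bits in some
fixed set of positions. These positions may lie in any file, including the
unique files of other groups.
\end{definition}

After placement, each user requests a common file or a unique file of its own
group. The server broadcasts a message, whose length depends only on the
demand. Every user must recover its file from the demand, the message and its
cache. The \emph{load} is the message length divided by $B$. We denote by
$R^\star$ the least worst-case load of a scheme with uncoded placement, the
worst case being over demands for $K$ distinct files. Lower bounds on
$R^\star$ clearly remain valid if repeated requests are allowed.

\subsection{An Existing Achievable Scheme}\label{sec:scheme}

Scheme~2 of~\cite{WP} gives a fraction $\beta$ of every cache to the common
files and the rest to the unique files of the user's group. It runs one MAN
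scheme on the common files and one within each group, with respective
parameters
\begin{equation}\label{eq:t}
  \tc=\frac{K\beta M}{\Nc},\qquad \tu=\frac{K(1-\beta)M}{G\Nu}.
\end{equation}
Throughout, $\beta$ ranges over the \emph{admissible} values, those in $[0,1]$
for which $\tc\le K$ and $\tu\le L$. If $\alpha\in[0,L]$ users in each group
request unique files, the load is given in~\cite{WP,BE} as
\begin{equation}\label{eq:Rba}
  R(\beta,\alpha)=
  \frac{\binom{K}{\tc+1}-\binom{G\alpha}{\tc+1}}{\binom{K}{\tc}}
  +G\,\frac{\binom{L}{\tu+1}-\binom{L-\alpha}{\tu+1}}{\binom{L}{\tu}},
\end{equation}
and the worst-case load as
\begin{equation}\label{eq:RWP}
  R_{\mathrm{WP}}\coloneqq\min_\beta\max_\alpha R(\beta,\alpha).
\end{equation}
For noninteger $\tc$ or $\tu$, formula~\eqref{eq:Rba} is a continuous
approximation, and the scheme itself is implemented by memory sharing.
Theorem~\ref{thm:order} covers both the formula and the implementation.

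\subsection{A Homogeneous Converse Bound}\label{sec:hom}

The following bound is due to~\cite{WTP,YMA}. A statement allowing unequal
caches appears in~\cite[Proposition~1]{KNL}. The first half of our proof is
the acyclic bound of index coding~\cite{BBJK}, which also underlies the
genie-aided inequality of~\cite{YMA}. The second half performs the averaging
of~\cite{WTP,YMA} by the random ordering familiar from the Caro--Wei
bound~\cite{AS}; see~\cite{Gruber} for that bound in directed graphs.

\begin{lemma}\label{lem:hom}
Consider $J$ users and $n\ge J$ files of $F$ bits, with an uncoded placement
in which a bit is cached by $s$ users on average. If every demand for $J$
distinct files can be served by a message of at most $\ell$ bits, then
$\ell\ge Ff_J(s)$.
\end{lemma}

\begin{proof}
Fix such a demand and an ordering of the users. Call a bit position
\emph{fresh} if some user requests its file, and neither that user nor any
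earlier user caches it. Set all other bits to zero and let the fresh bits be
arbitrary. Each cache then contains only zeros and bits of files requested by
earlier users. Given just the message, we can therefore run the decoders one
after another and recover every fresh bit. Hence there are at most $\ell$
fresh positions.

Now choose the demand and the ordering independently and uniformly at random.
Let position $b$ be cached by $c_b$ users. Each of the other $J-c_b$ users
requests the file containing $b$ with probability $1/n$, and independently
precedes all those $c_b$ users with probability $1/(c_b+1)$. At most one user
requests this file, so $b$ is fresh with probability $f_J(c_b)/n$. Summing
over the $nF$ positions and using convexity, we get
\[
  \ell\ge\frac1n\sum_b f_J(c_b)\ge Ff_J(s).\qedhere
\]
\end{proof}

\section{Main Results}\label{sec:results}

The first theorem contains the converse of~\cite[Theorem~1]{BE}, which is the
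bound~\eqref{eq:avg}.

\begin{theorem}\label{thm:converse}
Under~\eqref{eq:assume}, and for every file size $B$, the optimal worst-case
load with uncoded placement satisfies
\begin{align}
  R^\star&\ge\min_\beta\,\max\bigl\{f_K(\tc),\;Gf_L(\tu)\bigr\}
     \label{eq:max}\\
  &\ge\min_\beta\frac12\left(\frac{\binom{K}{\tc+1}}{\binom{K}{\tc}}
     +G\,\frac{\binom{K/G}{\tu+1}}{\binom{K/G}{\tu}}\right),\label{eq:avg}
\end{align}
with $\tc$ and $\tu$ as in~\eqref{eq:t}.
\end{theorem}

The second contains the order optimality result of~\cite[Theorem~2]{BE}.

\begin{theorem}\label{thm:order}
Under~\eqref{eq:assume}, Scheme~2 of~\cite{WP} is optimal within a factor of
$2$ among schemes with uncoded placement. Precisely,
$R_{\mathrm{WP}}\le 2R^\star$. Moreover, for a suitable $\beta$, the scheme
implemented with memory sharing has worst-case load at most $2R^\star+o(1)$ as
$B\to\infty$.
\end{theorem}

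\begin{remark}
Restricting $\beta$ to admissible values weakens neither theorem, since
allowing more values can only decrease the minima
in~\eqref{eq:RWP}--\eqref{eq:avg}. The sharper form~\eqref{eq:max} is a
by-product. It could also be extracted from the argument in~\cite{BE}, by not
replacing the maximum with an average.
\end{remark}

\section{Converse Bound Proof}\label{sec:converse}

Fix a scheme with uncoded placement and worst-case load $R$. We find two
homogeneous systems inside it.

\subsection{Lower Bound From the Common Files}

Set all unique files to zero. What remains is a scheme for $K$ users and $\Nc$
files of $B$ bits. If a common bit is cached by $\scom\in[0,K]$ users on
average, Lemma~\ref{lem:hom} gives
\begin{equation}\label{eq:common}
  R\ge f_K(\scom).
\end{equation}

\subsection{Lower Bound From the Unique Files}

Set instead all common files to zero. For $j\in[L]$, merge the users
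$(1,j),\dots,(G,j)$ into \emph{super-user} $j$, who caches every unique bit
cached by any of them. For $n\in[\Nu]$, concatenate $W^1_n,\dots,W^G_n$ into
\emph{super-file} $n$, which has $GB$ bits. Suppose that the super-users
request distinct super-files $n_1,\dots,n_L$. Send the message for the demand
in which each user $(g,j)$ requests $W^g_{n_j}$; these $K$ files are distinct.
Super-user $j$ knows the caches of its $G$ members, so it can run their
decoders and obtain super-file $n_j$. We thus have a scheme for $L$ users and
$\Nu$ files of $GB$ bits, with messages of at most $RB$ bits. If a unique bit
is cached by $\suni\in[0,L]$ super-users on average, Lemma~\ref{lem:hom} gives
\begin{equation}\label{eq:unique}
  R\ge Gf_L(\suni).
\end{equation}

\subsection{Lower Bound on \texorpdfstring{$R^\star$}{R*}}

The $K$ caches hold $\Nc B\scom$ copies of common bits. They hold at least
$G\Nu B\suni$ copies of unique bits, since merging creates no new copies.
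Therefore
\begin{equation}\label{eq:memory}
  \Nc\scom+G\Nu\suni\le KM\le \Nc K+G\Nu L,
\end{equation}
where the second inequality is $M\le\Nc+\Nu$. So we can choose
$\tc\in[\scom,K]$ and $\tu\in[\suni,L]$ with $\Nc\tc+G\Nu\tu=KM$. This pair
has the form~\eqref{eq:t} with $\beta=\Nc\tc/(KM)$, or with any $\beta$ if
$M=0$. As $f_K$ and $f_L$ are decreasing, \eqref{eq:common}
and~\eqref{eq:unique} yield
\[
  R\ge\max\bigl\{f_K(\tc),\;Gf_L(\tu)\bigr\}.
\]
This proves~\eqref{eq:max}, and~\eqref{eq:avg} follows because the larger of
two numbers is at least their mean.\qed

\begin{remark}
Exact decoding is not essential. Suppose that the library is uniformly random
and that, for each demand, all users decode correctly with probability at
least $1-\epsilon>0$. Given the demand and the ordering, fix all nonfresh bits
of the whole library, not to zero, but to values for which the conditional
success probability is at least $1-\epsilon$. The successive decoding in
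Lemma~\ref{lem:hom} then recovers at least a fraction $1-\epsilon$ of the
possible values of the fresh bits. Their number is thus at most
$\ell-\log_2(1-\epsilon)$, and the bounds in Theorem~\ref{thm:converse} lose
at most $B^{-1}\log_2\frac{1}{1-\epsilon}$.
\end{remark}

\section{Order Optimality Proof}\label{sec:order}

The first claim follows as in~\cite{BE}. Take $\beta$ attaining the minimum
in~\eqref{eq:max}, and drop the two subtracted binomial coefficients
in~\eqref{eq:Rba}. For every $\alpha$, this gives
\[
  R(\beta,\alpha)\le f_K(\tc)+Gf_L(\tu)\le 2R^\star .
\]
Hence $R_{\mathrm{WP}}\le2R^\star$.

For the second claim, let $\bar f_J$ be the piecewise linear function that
agrees with $f_J$ at $0,1,\dots,J$. It too is convex and decreasing. The proof
of~\eqref{eq:max} used only these two properties and the values of $f_J$ at
the integers $c_b$. Consequently,
\begin{equation}\label{eq:bar}
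  R^\star\ge\min_\beta\,\max\bigl\{\bar f_K(\tc),\;G\bar f_L(\tu)\bigr\}.
\end{equation}
For $J$ users, $n$ files and caches of $tn/J$ files, the MAN scheme with
memory sharing serves every demand with load at most $\bar f_J(t)+o(1)$ as
$B\to\infty$~\cite[Theorem~1]{MAN}. This also covers users who request nothing
from those files, since they can be assigned dummy requests. Adding the loads
of its $G+1$ components, Scheme~2 serves every demand with load at most
\[
  \bar f_K(\tc)+G\bar f_L(\tu)+o(1).
\]
For $\beta$ attaining the minimum in~\eqref{eq:bar}, this is at most
$2R^\star+o(1)$.\qed

\section{Conclusion}\label{sec:conclusion}

Under uncoded placement and the assumptions in~\eqref{eq:assume}, the converse
of Brunero and Elia is the homogeneous converse applied twice: once to the
common files, and once to the unique files after merging across groups. The
merged system no longer records which group caches a bit, so caching outside a
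file's own group needs no separate analysis. The factor of $2$ arises because
the converse bounds each of two loads, while the scheme pays at most their
sum. The exact value of $R^\star$ is not determined here.

\end{document}
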